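\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\diag}{diag}
\title{Generator complexity of linearly certified tubes\\ for coupled subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\rule{\textwidth}{0.4pt}
\\ \textbf{Abstract}
\\ Nearly matching bounds are derived for the number of generators in an error tube for coupled discrete-time linear subsystems, when the tube must be a Cartesian product of subsystem sets and its invariance must be certified by the standard linear containment conditions. Fix a strongly connected interconnection graph with spectral radius $\varrho>1$, and suppose that the closed loop contracts some product of symmetric convex bodies by a fixed factor $\lambda<1$. Let $a=\ln\varrho/(2\ln(1/\lambda))$. As the number $n$ of states per subsystem grows, the worst-case number of generators lies between $n^{a-2-o(1)}$ and $O(n^{a+1})$ for zonotopes, and between $n^{a/2-1-o(1)}$ and $O(n^{a/2+1})$ for origin-symmetric constrained zonotopes. The lower bounds cover every choice of generators. If either the product structure or the linear certificate is dropped, $O(n\ln n)$ generators suffice. When $\lambda$ may approach one, there are two-subsystem examples with $O(k^2)$ states that have an invariant product zonotope with $O(k^4)$ generators, while every certified one has $\Omega(2^k)$.
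\\ \noindent\rule{\textwidth}{0.4pt}

\section{Introduction}

Tube-based Model Predictive Control (MPC) enforces constraints by confining the prediction error to a Robust Positive Invariant (RPI) set \cite{Mayne}. If each subsystem of a large plant has its own controller, this set is usually required to be \emph{structured}, meaning a Cartesian product with one factor per subsystem. Each controller can then check membership from its own state. Design methods for such sets include \cite{Rakovic,Nilsson,Ghasemi}.

The hierarchical controller of Raghuraman and Koeln \cite{RK} has a second requirement. Its upper level resizes the tube online, so invariance has to be written as linear constraints. Following \cite{RKsets,RKacc}, the RPI set is a zonotope with fixed generator directions and adjustable lengths, and invariance is \emph{certified} by the containment conditions of Sadraddini and Tedrake \cite{ST}. Appendix A.2 of \cite{RK} points out that feasibility depends on these directions and proposes a family built from powers of the local closed-loop matrices. Each generator adds variables to the online problem. It is therefore natural to ask how many generators are needed when the directions are chosen as well as possible.

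Existing results do not answer this question. The accuracy of a single zonotope containment test is studied in \cite{ST,Kulmburg,Eisenbrand}, where both sets are given. A designer of invariant sets can instead choose the set to suit the test. Sparsification theorems \cite{Talagrand,RR} produce zonotopes with few generators, but give no certificate for them. For switched systems, \cite{AJ} shows that the complexity of a Lyapunov function cannot be bounded in terms of the dimension alone, using systems with a vanishing stability margin. The main question here concerns growth with the dimension at a fixed margin.

The answer depends on the spectral radius $\varrho$ of the interconnection graph and on the factor $\lambda$ by which some structured set contracts, through
\begin{equation}\label{exponent}
a\triangleq\frac{\ln\varrho}{2\ln(1/\lambda)} .
\end{equation}
For a fixed strongly connected graph with $\varrho>1$, fixed $\lambda$, and at most $n$ states per subsystem, the following worst-case generator counts are proven as $n\to\infty$.
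\begin{center}
\begin{tabular}{lcc}
\hline
RPI set & Lower bound & Upper bound\\
\hline
Zonotope, structured only & -- & $O(n)$\\
Zonotope, certified only & -- & $O(n\ln n)$\\
Zonotope, structured and certified & $n^{a-2-o(1)}$ & $O(n^{a+1})$\\
Constrained zonotope, structured and certified & $n^{a/2-1-o(1)}$ & $O(n^{a/2+1})$\\
\hline
\end{tabular}
\end{center}
Thus the two requirements are expensive only in combination. For example, two fully coupled subsystems with $\lambda=0.99$ have $a\approx34.5$.

The exponent has a simple interpretation. A certificate can keep separate generators for every walk along which an error travels through the network, or it can rewrite them in a small frame and lose a factor of order $\sqrt n$. The margin pays for one such loss every $\ln\sqrt n/\ln(1/\lambda)$ steps, and there are about $n^a$ walks of that length. A constrained zonotope can index the first half of each walk by generators and the second half by inequalities, which halves the exponent. The lower bounds show that no other choice of generators does substantially better.

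Several ideas are borrowed. The link between Minkowski-sum invariance and sums over matrix products is due to Protasov \cite{Protasov}, and products of a fixed length are a standard way to approximate such sums \cite{JP}. Certificates indexed by past and future modes occur in switched control \cite{Essick}. John's theorem is combined with spectral sparsification as in \cite{Barvinok}. The lower bounds turn a lifted description into a matrix factorization, in the spirit of \cite{Yannakakis}, and use a discrepancy argument of the kind in \cite{CG}. The restricted isometry property of random linear codes was used in \cite{CGV}.

This paper contributes: (1) certified structured tubes that attain the upper bounds above; (2) a reduction from arbitrary certified tubes to short matrix factorizations; (3) the lower bounds above, which determine both exponents up to an additive constant; and (4) a separation of $O(k^4)$ against $\Omega(2^k)$ between invariant and certified zonotopes when $1-\lambda$ is of order $1/k$.

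\section{Notation}

The integers from $i$ to $j$ are denoted $[i,j]$, and $\#\mathcal S$ is the cardinality of $\mathcal S$. Absolute values and inequalities of vectors and matrices are entrywise. The spectral radius and Frobenius norm are $\rho(\cdot)$ and $\|\cdot\|_F$. The unit balls of the $2$-norm and $\infty$-norm are $\mathcal B_2$ and $\mathcal B_\infty$, and $\oplus$ is the Minkowski sum. A \emph{body} is an origin-symmetric compact convex set with nonempty interior.

A walk $\pi=(i_0,\dots,i_t)$ in a directed graph has length $|\pi|=t$, origin $o(\pi)=i_0$, and destination $d(\pi)=i_t$. An edge is a walk of length one, $(i)$ is the walk of length zero at $i$, and $\pi\pi'$ is $\pi$ followed by $\pi'$. For a block matrix $T$, let $T_\pi\triangleq T_{i_ti_{t-1}}\cdots T_{i_1i_0}$ and $T_{(i)}\triangleq I$, so that $T_{\pi\pi'}=T_{\pi'}T_\pi$. The results quoted from the literature are stated in the \textbf{Appendix}.

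\section{Problem Formulation}

Consider $M$ subsystems with a block-diagonal feedback gain $K$ and closed-loop matrix $T=A+BK$, with blocks $T_{ij}\in\mathbb R^{n_i\times n_j}$. The prediction error in \cite{RK} obeys
\begin{equation}\label{error}
\mathbf e^+=T\mathbf e+G_ww,\qquad |w|\le\delta ,
\end{equation}
where $\delta$ bounds the deviations granted to the subsystem controllers. There, $G_w=[A_CG_z\;\;B_CG_v]$, where $A_C$ and $B_C$ are the off-diagonal parts of $A$ and $B$, and $G_z$ and $G_v$ generate the state and input deviation sets.

\begin{assume}\label{as_graph}
$\mathcal G$ is a strongly connected directed graph on $[1,M]$, possibly with self-loops, whose adjacency matrix has spectral radius $\varrho>1$. The block $T_{ij}$ is zero unless $(j,i)$ is an edge.
\end{assume}

\begin{assume}\label{as_margin}
All $n_i\le n$, and there are bodies $\mathcal C_i\subset\mathbb R^{n_i}$ such that
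\begin{equation}\label{contract}
\bigoplus_{j=1}^MT_{ij}\mathcal C_j\subseteq\lambda\,\mathcal C_i,\qquad i\in[1,M],
\end{equation}
where $\lambda\in(0,1)$.
\end{assume}

The class of such matrices is denoted $\mathcal T(n,\lambda)$. Condition \eqref{contract} makes $T$ and every $T_{ii}$ Schur stable, as required in \cite{RK}. It holds for some $\lambda$ whenever a full-dimensional disturbance admits a compact structured RPI set with factors $\mathcal E_i$, since $\mathcal C_i$ can be taken as the convex hull of $\mathcal E_i\oplus(-\mathcal E_i)$.

Let $W_t$ be the number of walks of length $t$, and let $\mathcal P_t$ be the set of those that begin and end at vertex $1$. By the Perron--Frobenius theorem, there are $C_0$ and an integer $p\ge1$, depending only on $\mathcal G$, with
\begin{equation}\label{walks}
W_t\le C_0\varrho^t\ \text{ for all }t,\qquad \#\mathcal P_t\ge\varrho^t/C_0\ \text{ for all multiples }t\text{ of }p .
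\end{equation}

The next assumption is used only for the lower bounds. It holds in \cite{RK} when $\delta>0$ and the deviation sets are full-dimensional, because $T_{ij}=A_{ij}+B_{ij}K_j$.

\begin{assume}\label{as_dist}
$\delta>0$, and the range of the $i^{th}$ block row of $G_w$ contains the range of $T_{ij}$ for all $j\ne i$.
\end{assume}

\begin{defn}\label{def_template}
A \emph{template of size $N$} is a pair $G=\diag(G_i)$, $H=\diag(H_i)$, where $G_i$ has $n_i$ rows, $G_i$ and $H_i$ have equally many columns, and $H$ has $N$ rows and full column rank. For $\phi=[\phi_i]\ge0$ it defines the structured set
\begin{equation*}
\mathcal E=\mathcal E_1\times\dots\times\mathcal E_M,\qquad \mathcal E_i=\{G_i\xi:\ |H_i\xi|\le\phi_i\}.
\end{equation*}
The template is \emph{feasible} if there are $\phi\ge0$ and matrices $\Gamma$, $\Gamma_w$, $\Lambda$ with
\begin{subequations}\label{cert}
\begin{align}
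&TG=G\Gamma,\qquad G_w=G\Gamma_w,\qquad H\Gamma=\Lambda H,\label{cert_eq}\\
&|\Lambda|\phi+|H\Gamma_w|\delta\le\phi .\label{cert_ineq}
\end{align}
\end{subequations}
It is a \emph{zonotope template} if $H=I$.
\end{defn}

Conditions \eqref{cert} are the origin-symmetric form of the encoding in \cite{ST}. They make $\mathcal E$ an RPI set, since the update $\xi^+=\Gamma\xi+\Gamma_ww$ reproduces \eqref{error} and preserves $|H\xi|\le\phi$. In the coordinates $H\xi$, the set $\mathcal E$ is a constrained zonotope \cite{Scott} with $N$ generators, zero center, and homogeneous equality constraints.

For $H=I$, put $\Phi=\diag(\phi)$, $\Gamma_1=\Gamma\Phi$, and $\Gamma_2=\Gamma_w\diag(\delta)$. Then \eqref{cert} gives the constraints used in \cite{RK},
\begin{equation}\label{RKcert}
TG\Phi=G\Gamma_1,\qquad G_w\diag(\delta)=G\Gamma_2,\qquad |\Gamma_1|\mathbf 1+|\Gamma_2|\mathbf 1\le\Phi\mathbf 1 .
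\end{equation}
Conversely, a solution of \eqref{RKcert} with $\delta>0$ gives a solution of \eqref{cert} once the generators with zero scale are deleted. The block-diagonal form of $G$ is no restriction for a structured zonotope, because each generator is parallel to an edge and each edge of a product is parallel to one factor.

The directions proposed in \cite{RK} are the columns of $G_w$ and their images under powers of $\diag(T_{ii})$. These can fail however many powers are used. Take $B=I$, $K=0$, $G_z=I$, $T_{11}=T_{22}=0$, $T_{21}=\lambda I_2$, and let $T_{12}$ be $\lambda$ times the rotation by $45^\circ$. Discs satisfy \eqref{contract}. The nonzero generators form the matrix $G=T$, which forces $\Gamma=T$, and feasibility with $\delta>0$ then requires $\rho(|T|)=2^{1/4}\lambda<1$. The problem addressed below is to find the smallest size of \emph{any} feasible template.

\section{Walk Templates}

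This section constructs feasible templates whose coordinates are indexed by walks. None of the three lemmas uses $\varrho>1$.

\begin{lemma}\label{lem_frame}
For each $i$ there are $m_i\le4n$, $P_i\in\mathbb R^{n_i\times m_i}$, and $Q_i\in\mathbb R^{m_i\times n_i}$ such that
\begin{equation*}
P_iQ_i=I,\qquad Q_i\mathcal C_i\subseteq\mathcal B_\infty,\qquad P_i\mathcal B_\infty\subseteq3\sqrt n\,\mathcal C_i .
\end{equation*}
\end{lemma}
\begin{proof}
The claim is invariant under a change of coordinates. Take the coordinates, vectors $u_g$, weights $c_g$, and matrix $S$ from \textbf{Appendix A.1}. Let $Q_i$ have rows $u_g^\top$, let $D=\diag(c_g)$, and let $P_i=S^{-1}Q_i^\top D$. Since $S=Q_i^\top DQ_i$, the first two properties hold. Moreover, $\|S^{-1}Q_i^\top D^{1/2}\|_2^2=\|S^{-1}\|_2\le1$, and $\|D^{1/2}\xi\|_2^2\le\operatorname{tr}S\le9n$ for $\xi\in\mathcal B_\infty$. The third property follows from $\mathcal B_2\subseteq\mathcal C_i$.
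\end{proof}

\begin{lemma}\label{lem_round}
Let $R^{(t)}$ be the matrix whose block $(i,j)$ is the sum of $|Q_iT_\pi P_j|$ over all walks $\pi$ of length $t$ from $j$ to $i$. Then $\rho(R^{(t)})\le3\sqrt n\,\lambda^t$.
\end{lemma}
\begin{proof}
Iterating \eqref{contract} and using \textbf{Lemma \ref{lem_frame}} gives
\begin{equation*}
\bigoplus_{|\pi|=t,\ d(\pi)=i}Q_iT_\pi P_{o(\pi)}\mathcal B_\infty\subseteq3\sqrt n\,\lambda^tQ_i\mathcal C_i\subseteq3\sqrt n\,\lambda^t\mathcal B_\infty .
\end{equation*}
The maximum of a coordinate over the set on the left is the corresponding row sum of $R^{(t)}$.
\end{proof}

\begin{lemma}\label{lem_template}
Let $h,h'\ge0$ be integers with $3\sqrt n\,\lambda^{h+h'+1}<1$. There is a template of size
\begin{equation}\label{size}
N\le4n\Big(\sum_{t=0}^hW_t+\sum_{t=1}^{h'}\sum_{t'=0}^{t}W_{t'}\Big)
\end{equation}
that is feasible for every $G_w$ and every $\delta\ge0$, with $\phi$ linear in $\delta$. If $h'=0$, it is a zonotope template.
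\end{lemma}
\begin{proof}
The variable $\xi$ of subsystem $j$ consists of a vector $\theta_\pi\in\mathbb R^{m_{o(\pi)}}$ for each walk with $d(\pi)=j$ and $|\pi|\le h$, together with $\zeta_1,\dots,\zeta_{h'}\in\mathbb R^{n_j}$. Define
\begin{equation*}
G_j\xi=\sum_\pi T_\pi P_{o(\pi)}\theta_\pi+\sum_{t=1}^{h'}\zeta_t .
\end{equation*}
Let $H_j\xi$ list all the $\theta_\pi$ and all the vectors
\begin{equation*}
\eta_{t,\pi'}\triangleq Q_{d(\pi')}T_{\pi'}\zeta_t,\qquad t\in[1,h'],\quad o(\pi')=j,\quad|\pi'|\le t .
\end{equation*}
The walks of length zero show that $G$ has full row rank and $H$ has full column rank. Counting rows gives \eqref{size}.

For an edge $e=(j,i)$, the block $\Gamma_{ij}$ maps $\xi$ to the variable $\xi^+$ of subsystem $i$ given by
\begin{equation*}
\theta^+_{\pi e}=\theta_\pi\ \ (|\pi|<h),\qquad
\zeta^+_{h'}=\sum_{|\pi|=h}T_{\pi e}P_{o(\pi)}\theta_\pi,\qquad
\zeta^+_{t-1}=T_e\zeta_t\ \ (t\in[1,h']).
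\end{equation*}
The vector $\zeta_0^+$ is stored as $\theta^+_{(i)}=Q_i\zeta_0^+$, and all other components of $\xi^+$ are zero. Blocks that do not correspond to edges are zero. Since $P_iQ_i=I$, it follows that $G_i\xi^+=T_eG_j\xi$, so $TG=G\Gamma$.

With the convention $\eta^+_{0,(i)}=\theta^+_{(i)}$, the entries of $H_i\xi^+$ are obtained from those of $H_j\xi$ by
\begin{equation*}
\theta^+_{\pi e}=\theta_\pi,\qquad
\eta^+_{h',\pi'}=\sum_{|\pi|=h}\big(Q_{d(\pi')}T_{\pi e\pi'}P_{o(\pi)}\big)\theta_\pi,\qquad
\eta^+_{t-1,\pi'}=\eta_{t,e\pi'} .
\end{equation*}
These formulas define $\Lambda$ with $H\Gamma=\Lambda H$.

Arrange the entries in $h+h'+1$ groups: the $\theta_\pi$ with $|\pi|=0,\dots,h$, followed by the $\eta_{t,\pi'}$ with $t=h',\dots,1$. The matrix $|\Lambda|$ maps each group into the next, cyclically. In one cycle from the first group, $h$ steps record a walk $\pi$, one step multiplies by $|Q_{d(\pi')}T_{\pi e\pi'}P_{o(\pi)}|$, and $h'$ steps remove the edges of $\pi'$ one at a time. Only the terms with $|\pi'|=h'$ survive. The product over one cycle is therefore $R^{(h+h'+1)}$, and \textbf{Lemma \ref{lem_round}} gives $\rho(|\Lambda|)<1$. Choose any $\Gamma_w$ with $G\Gamma_w=G_w$. Then $\phi=(I-|\Lambda|)^{-1}|H\Gamma_w|\delta\ge0$ satisfies \eqref{cert_ineq}.
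\end{proof}

\begin{theorem}\label{thm_upper}
There is a constant $C$, depending only on $\mathcal G$, such that every $T\in\mathcal T(n,\lambda)$ has a zonotope template of size at most $Cn(9n)^a$ and a template of size at most $Cn(9n)^{a/2}$, each feasible for all $G_w$ and all $\delta\ge0$.
\end{theorem}
\begin{proof}
Let $t_*=\lfloor\ln(3\sqrt n)/\ln(1/\lambda)\rfloor$. Then $3\sqrt n\,\lambda^{t_*+1}<1$ and $\varrho^{t_*}\le(9n)^a$. By \eqref{walks}, the bound \eqref{size} is $O(n\varrho^h+n\varrho^{h'})$. Apply \textbf{Lemma \ref{lem_template}} with $(h,h')=(t_*,0)$ and with $h=h'=\lceil t_*/2\rceil$.
\end{proof}

For comparison, nearly linear size is enough when only one of the two requirements is imposed.

\begin{theorem}\label{thm_cheap}
Let $T\in\mathcal T(n,\lambda)$ and let $G_w$ and $\delta\ge0$ be arbitrary.
\begin{enumerate}
\item[(i)] There is a structured RPI zonotope with $O(n/(1-\lambda)^2)$ generators per subsystem.
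\item[(ii)] There is a matrix $G$, not necessarily block-diagonal, with at most $4Mn\big(1+\frac{\ln(3\sqrt{Mn})}{\ln(1/\lambda)}\big)$ columns, for which \eqref{RKcert} is feasible.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $\epsilon=(1-\lambda)/8$ and $\mu=1-4\epsilon>\lambda$. Applying \textbf{Lemma \ref{lem_template}} to $T/\mu$, with $h'=0$, $G_w=I$, and $\delta=\mathbf 1$, gives full-dimensional zonotopes that satisfy \eqref{contract} with factor $\mu$. Replace each by its approximation from \textbf{Appendix A.2}. The factor becomes at most $\mu(1+\epsilon)/(1-\epsilon)<1$, so a sufficiently large multiple of their product is RPI.

For (ii), regard the plant as one subsystem with body $\mathcal C_1\times\dots\times\mathcal C_M$ and a self-loop. Then $W_t=1$, and \textbf{Lemma \ref{lem_template}} applies with $h'=0$ and $Mn$ in place of $n$.
\end{proof}

\section{Lower Bounds on Template Size}

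Throughout this section, \textbf{Assumption \ref{as_dist}} is in force. The systems constructed below spread a scalar error into one of many nearly orthogonal vectors, selected by the walk that it follows, and then collapse it to a scalar again. The first lemma shows that every feasible template must factorize this process.

\begin{defn}
A \emph{program} of length $\ell=k+k'$, with $k,k'\ge1$, consists of matrices $F_t(e)\in\mathbb R^{r_t\times r_{t-1}}$, one for each $t\in[1,\ell]$ and each edge $e$, where $r_0=r_\ell=1$. Its \emph{width} is $\max_tr_t$. For $\pi\in\mathcal P_k$ with edges $e_1,\dots,e_k$ and $\pi'\in\mathcal P_{k'}$ with edges $e'_1,\dots,e'_{k'}$, let
\begin{equation*}
x_\pi=F_k(e_k)\cdots F_1(e_1),\qquad y_{\pi'}^\top=F_\ell(e'_{k'})\cdots F_{k+1}(e'_1).
\end{equation*}
\end{defn}

\begin{lemma}\label{lem_factor}
Suppose a program of width at most $\bar r$ satisfies $\sum_{\pi,\pi'}|y_{\pi'}^\top x_\pi|\le\frac12$, with at least two nonzero terms. For every $\lambda\in(0,1)$ there is $T\in\mathcal T(\ell\bar r,\lambda)$ with the following property. If a template of size $N$ is feasible, then there are $\alpha_g\in\mathbb R^{\mathcal P_k}$ and $\beta_g\in\mathbb R^{\mathcal P_{k'}}$, $g\in[1,N]$, with
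\begin{equation}\label{factor}
y_{\pi'}^\top x_\pi=\sum_g\alpha_g(\pi)\beta_g(\pi'),\qquad \sum_g\|\alpha_g\|_1\|\beta_g\|_1\le\lambda^{-\ell}.
\end{equation}
For a zonotope template there are, in addition, vectors $z_g\in\mathbb R^{r_k}$ with
\begin{equation}\label{factor_z}
x_\pi=\sum_g\alpha_g(\pi)z_g,\qquad\beta_g(\pi')=y_{\pi'}^\top z_g .
\end{equation}
\end{lemma}
\begin{proof}
Set $F_1(e)$ and $F_{k+1}(e)$ to zero when $o(e)\ne1$, and set $F_\ell(e)$ to zero when $d(e)\ne1$. This leaves $x_\pi$ and $y_{\pi'}$ unchanged. Give every subsystem the state space $\mathbb R^{r_0}\times\dots\times\mathbb R^{r_{\ell-1}}$, whose factors are called layers. For each edge $e$, let $T_e$ map layer $t-1$ to layer $t$ modulo $\ell$ by the matrix $\lambda F_t(e)$. Let $\iota$ be the unit vector of the scalar layer $0$.

First, \eqref{contract} is verified. Under the blocks of $T/\lambda$, a vector in any one layer reaches layer $0$ in fewer than $\ell$ steps. Each further round of $\ell$ steps multiplies it by zero or by one of the numbers $y_{\pi'}^\top x_\pi$. The absolute values of these multipliers, summed over all possible rounds, are at most $\frac12$. Hence the sum of $\lambda^{-|\pi|}\|T_\pi\|_2$ over all walks is finite, and
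\begin{equation}\label{bodies}
\mathcal C_i=\bigoplus_{d(\pi)=i}\lambda^{-|\pi|}T_\pi\mathcal B_\infty
\end{equation}
is a body. The set $\lambda^{-1}\bigoplus_jT_{ij}\mathcal C_j$ is the same sum without the walk of length zero, so \eqref{contract} holds.

Now consider a solution of \eqref{cert}. The set $\mathcal E$ is RPI and contains the origin. Thus $T_{ij}\mathcal E_j\subseteq\mathcal E_i$ and, by \textbf{Assumption \ref{as_dist}},
\begin{equation}\label{span}
\operatorname{range}T_{ij}\subseteq\operatorname{span}\mathcal E_i,\qquad j\ne i .
\end{equation}
At most one of the walks $\pi\pi'$ consists only of self-loops. Some walk with $y_{\pi'}^\top x_\pi\ne0$ therefore uses an edge between distinct vertices, and for this walk $T_{\pi\pi'}\iota=\lambda^\ell(y_{\pi'}^\top x_\pi)\iota$ lies in the span of $\mathcal E_1$. Consequently
\begin{equation*}
\omega\triangleq\max\{\iota^\top G_1\xi:\ |H_1\xi|\le\phi_1\}>0 .
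\end{equation*}
Let $\xi$ be a maximizer and let $b=H_1\xi/\omega$, so that $|b|\le\phi_1/\omega$. Linear programming duality gives $c$ with $c^\top H_1=\iota^\top G_1$ and $|c|^\top\phi_1=\omega$. For each row $g$ of $H_1$, define
\begin{equation*}
\alpha_g(\pi)=\lambda^{-k}(\Lambda_\pi b)_g,\qquad\beta_g(\pi')=\lambda^{-k'}(c^\top\Lambda_{\pi'})_g ,
\end{equation*}
and use zero vectors for the remaining indices $g$.

Since $G$ and $H$ are block-diagonal, \eqref{cert_eq} gives $T_{ij}G_j=G_i\Gamma_{ij}$ and $H_i\Gamma_{ij}=\Lambda_{ij}H_j$ for every block. Therefore
\begin{equation*}
c^\top\Lambda_{\pi'}\Lambda_\pi b=c^\top H_1\Gamma_{\pi\pi'}\xi/\omega=\iota^\top T_{\pi\pi'}G_1\xi/\omega=\lambda^\ell y_{\pi'}^\top x_\pi ,
\end{equation*}
which is the identity in \eqref{factor}. From \eqref{cert_ineq}, $|\Lambda|^\ell\phi\le\phi$, and so
\begin{equation*}
\lambda^\ell\sum_g\|\alpha_g\|_1\|\beta_g\|_1\le|c|^\top\big(|\Lambda|^\ell\big)_{11}|b|\le|c|^\top\phi_1/\omega=1 .
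\end{equation*}

If $H=I$, then $\Lambda=\Gamma$ and $c^\top=\iota^\top G_1$. Let $z_g$ be layer $k$ of the $g^{th}$ column of $G_1$. Layer $k$ of the identity $G_1\Gamma_\pi b=T_\pi G_1\xi/\omega$ is the first part of \eqref{factor_z}. The identity $c^\top\Gamma_{\pi'}=\iota^\top T_{\pi'}G_1$ is the second.
\end{proof}

The vectors $x_\pi$ are chosen next. Let $L=\#\mathcal P_k\ge2$. Given diagonal $r\times r$ matrices $\Sigma_t(e)$ with diagonal entries $\pm1$, let
\begin{equation}\label{code}
x_\pi=r^{-1/2}\,\Sigma_k(e_k)\cdots\Sigma_1(e_1)\mathbf 1 ,
\end{equation}
and let $X\in\mathbb R^{r\times L}$ have these unit vectors as its columns. For an integer $s\ge1$, the matrix $X$ is called \emph{$s$-spread} if $\|X\alpha\|_2^2\le2\|\alpha\|_2^2$ whenever $\alpha$ has at most $s$ nonzero entries. A walk $\pi$ is \emph{heavy} for $\alpha$ if $|\alpha(\pi)|>\|\alpha\|_1/s$. Every $\alpha$ has fewer than $s$ heavy walks. The absolute constants $C_1$ and $C_2$ are those of \textbf{Appendices A.3} and \textbf{A.4}.

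\begin{lemma}\label{lem_code}
If $r\ge C_1s\ln^4L$ or $r\ge4s^2\ln L$, the signs can be chosen so that $X$ is $s$-spread. If $X$ is $s$-spread and $\mathcal S\subseteq\mathcal P_k$ contains no walk that is heavy for $\alpha$, then
\begin{equation}\label{light}
\Big\|\sum_{\pi\in\mathcal S}\alpha(\pi)x_\pi\Big\|_2\le\sqrt{2/s}\;\|\alpha\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
Choose all signs independently and uniformly. Distinct walks multiply distinct sets of signs. The rows of $\sqrt rX$ are thus independent samples of $L$ orthonormal functions with values $\pm1$, and \textbf{Appendix A.3} covers the first case. In the second case, Hoeffding's inequality bounds the probability that $|x_\pi^\top x_{\pi'}|>1/s$ for some $\pi\ne\pi'$ by $L(L-1)\exp(-r/(2s^2))<1$. Outside this event, Gershgorin's theorem shows that $X$ is $s$-spread.

For \eqref{light}, normalize $\|\alpha\|_1=1$. The restriction of $\alpha$ to $\mathcal S$ lies in $\{v:\|v\|_1\le1,\ \|v\|_\infty\le1/s\}$. Each extreme point of this polytope has at most $s$ nonzero entries, and hence $\|Xv\|_2^2\le2/s$. Convexity completes the proof.
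\end{proof}

\begin{lemma}\label{lem_zono}
Let $X$ be $s$-spread and let $k'\ge1$ satisfy $\#\mathcal P_{k'}\ge C_2r$. If $\lambda^{-(k+k')}\le\sqrt s/12$, there is $T\in\mathcal T(C_2r(k+k'),\lambda)$ for which every feasible zonotope template has size $N>L/(2s)$.
\end{lemma}
\begin{proof}
Take $V$ from \textbf{Appendix A.4} and assign distinct walks in $\mathcal P_{k'}$ to its rows. Let $D_t(e)$ be the diagonal zero-one matrix that selects the rows whose walk has $e$ as its $t^{th}$ edge. Complete \eqref{code} to a program of width $C_2r$ by
\begin{equation*}
y_{\pi'}^\top=\frac1{2L}\mathbf 1^\top D_{k'}(e'_{k'})\cdots D_1(e'_1)V .
\end{equation*}
Thus $2Ly_{\pi'}^\top$ is the row assigned to $\pi'$, or zero if there is none. It follows that
\begin{equation}\label{readout}
\frac{\|z\|_2}{4L}\le\sum_{\pi'}|y_{\pi'}^\top z|\le\frac{\|z\|_2}{2L},\qquad z\in\mathbb R^r .
\end{equation}
Taking $z=x_\pi$ shows that the hypotheses of \textbf{Lemma \ref{lem_factor}} hold. Let $T$ be the resulting matrix.

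Suppose a zonotope template with $N\le L/(2s)$ is feasible. The set $\mathcal S$ of walks that are heavy for none of the $\alpha_g$ has at least $L/2$ elements. By \eqref{factor_z} and \eqref{readout}, $\|z_g\|_2\le4L\|\beta_g\|_1$. Using \eqref{factor_z}, \eqref{light}, and \eqref{factor},
\begin{equation*}
\frac L2\le\sum_{\pi\in\mathcal S}x_\pi^\top x_\pi=\sum_gz_g^\top\sum_{\pi\in\mathcal S}\alpha_g(\pi)x_\pi\le4L\sqrt{2/s}\;\lambda^{-(k+k')}\le\frac{\sqrt2}{3}L ,
\end{equation*}
which is a contradiction.
\end{proof}

For a general template, \eqref{factor_z} is not available. The second half of the program is then made as long as the first, which accounts for the smaller exponent.

\begin{lemma}\label{lem_con}
Let $X$ be $s$-spread with $s\le L$. If $\lambda^{-2k}<s^{3/2}/(32r)$, there is $T\in\mathcal T(2kr,\lambda)$ for which every feasible template has size $N>L/(4s)$.
\end{lemma}
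\begin{proof}
Take $k'=k$ and $y_{\pi'}=\frac{\sqrt s}{4L^2}x_{\pi'}$. This is a program of width $r$, because the matrices in \eqref{code} are diagonal. Splitting the columns of $X$ into at most $2L/s$ groups of size at most $s$ gives $\|X\|_2^2\le4L/s$. Hence
\begin{equation*}
\sum_{\pi,\pi'}|x_{\pi'}^\top x_\pi|\le L\|X^\top X\|_F\le L\|X\|_2\|X\|_F\le2L^2/\sqrt s .
\end{equation*}
The terms with $\pi=\pi'$ are nonzero, so \textbf{Lemma \ref{lem_factor}} applies and defines $T$.

Suppose a template with $N\le L/(4s)$ is feasible. The set $\mathcal S$ of walks that are heavy for none of the $\alpha_g$ and none of the $\beta_g$ has at least $L/2$ elements. The Gram matrix of $\{x_\pi\}_{\pi\in\mathcal S}$ has trace $\#\mathcal S$ and rank at most $r$, so its squared Frobenius norm is at least $L^2/(4r)$. By \eqref{factor} and \eqref{light},
\begin{align*}
\frac{\sqrt s}{16r}&\le\sum_{\pi,\pi'\in\mathcal S}(y_{\pi'}^\top x_\pi)(x_{\pi'}^\top x_\pi)\\
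&=\sum_g\Big(\sum_{\pi'\in\mathcal S}\beta_g(\pi')x_{\pi'}\Big)^{\!\top}\Big(\sum_{\pi\in\mathcal S}\alpha_g(\pi)x_\pi\Big)\le\frac2s\,\lambda^{-2k}.
\end{align*}
This contradicts the hypothesis on $\lambda^{-2k}$.
\end{proof}

\begin{theorem}\label{thm_lower}
Fix $\mathcal G$ as in \emph{\textbf{Assumption \ref{as_graph}}} and fix $\lambda\in(0,1)$. For all sufficiently large $n$ there are $T,T'\in\mathcal T(n,\lambda)$ such that, for every disturbance satisfying \emph{\textbf{Assumption \ref{as_dist}}},
\begin{enumerate}
\item[(i)] every feasible zonotope template for $T$ has size at least $n^{a-2}/(\ln n)^{9a}$;
\item[(ii)] every feasible template for $T'$ has size at least $n^{a/2-1}/(\ln n)^{9a}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $a\le2$, both bounds are at most one, and any member of the class with a nonzero off-diagonal block suffices. Let $a>2$ and put
\begin{equation*}
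r=\lfloor n/\ln^2n\rfloor,\qquad s=\lfloor n/\ln^7n\rfloor .
\end{equation*}
Implied constants may depend on $\mathcal G$ and $\lambda$. By \eqref{exponent}, $\varrho^t=\lambda^{-2at}$ for all $t$. All lengths chosen below are $O(\ln n)$, so $\ln L=O(\ln n)$. For large $n$, this gives $r\ge C_1s\ln^4L$, and \textbf{Lemma \ref{lem_code}} supplies an $s$-spread matrix. It also makes the subsystem dimensions $O(r\ln n)$, which is less than $n$.

For (i), let $\ell$ be the largest multiple of $p$ with $\lambda^{-\ell}\le\sqrt s/12$. Let $k'$ be the smallest positive multiple of $p$ with $\varrho^{k'}\ge C_0C_2r$, and let $k=\ell-k'$. Then $\varrho^\ell=\Theta(s^a)$ and $\varrho^{k'}=\Theta(r)$, so $k\to\infty$ and, by \eqref{walks}, $L=\Theta(s^a/r)$. \textbf{Lemma \ref{lem_zono}} gives
\begin{equation*}
N=\Omega(s^{a-1}/r)=\Omega\big(n^{a-2}(\ln n)^{9-7a}\big).
\end{equation*}

For (ii), let $k$ be the largest multiple of $p$ with $\lambda^{-2k}<s^{3/2}/(32r)$. Then $L=\Theta\big(n^{a/2}(\ln n)^{-17a/2}\big)$, which exceeds $s$ for large $n$. \textbf{Lemma \ref{lem_con}} gives
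\begin{equation*}
N=\Omega(L/s)=\Omega\big(n^{a/2-1}(\ln n)^{7-17a/2}\big).
\end{equation*}
Both expressions exceed the stated bounds for large $n$.
\end{proof}

Two consequences are worth recording. First, the complete graph without self-loops has $\varrho=M-1$, so $a$ is unbounded as $M$ grows. For any fixed $\lambda$, however small, no polynomial in $n$ and $M$ therefore bounds the necessary template size. Second, retuning the local gains need not help. If $\mathcal G$ has no self-loops, take $A$ to be one of the constructed matrices and $B=I$. A block-diagonal $K$ then changes only the diagonal blocks. The derivation of \eqref{factor} and \eqref{factor_z} uses only the blocks on the edges of $\mathcal G$ and the inequality \eqref{cert_ineq}, so the lower bounds hold for every such $K$.

\begin{theorem}\label{thm_exp}
There are absolute constants $c,C>0$ such that, for every large integer $k$, there is a system satisfying \eqref{contract} with $\lambda\le1-c/k$ that has the following property. For every disturbance satisfying \emph{\textbf{Assumption \ref{as_dist}}}, it has a structured RPI zonotope with at most $Ck^4$ generators, while every feasible zonotope template has size at least $c2^k$. The system can be taken to have either
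\begin{enumerate}
\item[(i)] two subsystems of dimension at most $Ck^2$, or
\item[(ii)] at most $Ck$ subsystems of dimension at most $Ck$, each acting on at most two others.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal G$ have two vertices and all four edges, so $L=2^{k-1}$. Take $s=576$ and $r=4s^2k$. The second case of \textbf{Lemma \ref{lem_code}} gives an $s$-spread matrix. Let $k'=O(\ln k)$ be minimal with $2^{k'-1}\ge C_2r$, and let $\lambda=2^{-1/(k+k')}$. Then $\lambda^{-(k+k')}=2=\sqrt s/12$, and \textbf{Lemma \ref{lem_zono}} gives $N>2^k/2304$. Together with \textbf{Theorem \ref{thm_cheap}}(i), this proves (i).

For (ii), regard each layer of each of the two subsystems as a subsystem of its own. The bodies \eqref{bodies} are products over the layers, so \eqref{contract} holds for the finer partition, and \textbf{Theorem \ref{thm_cheap}}(i) gives $O(k^3)$ generators for each of the $O(k)$ subsystems. A feasible template for the finer partition is also one for the original partition. Moreover, \eqref{span} for the finer partition implies \eqref{span} for the original one, and this was the only use of \textbf{Assumption \ref{as_dist}}. The lower bound is therefore unchanged.
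\end{proof}

\section{Conclusions}

The size of structured, linearly certified tubes was shown to be governed by the growth rate of walks in the interconnection graph. For a fixed graph and contraction factor, the worst-case exponent in the subsystem dimension lies between $a-2$ and $a+1$ for zonotopes, and between $a/2-1$ and $a/2+1$ for origin-symmetric constrained zonotopes. Templates indexed by walks attain the upper bounds and can be resized linearly in the permitted deviations. The exact exponents within these intervals remain open. The lower bounds are asymptotic, come from randomly chosen systems, and concern the encoding \eqref{cert}. They do not rule out small templates for particular plants, or smaller certificates of another kind, such as semidefinite ones.

\section*{APPENDIX}

This appendix states the results from the literature on which the proofs rely.

\medskip
\noindent\textbf{A.1 Sparse John decomposition \cite{John,BSS}}

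\noindent Every body $\mathcal C\subset\mathbb R^n$ has linear coordinates in which $\mathcal B_2\subseteq\mathcal C$ and $I$ is a finite positive combination of matrices $u_gu_g^\top$, where $\|u_g\|_2=1$ and $|u_g^\top x|\le1$ for all $x\in\mathcal C$ \cite{John}. By \cite{BSS}, at most $4n$ of these vectors can be given new weights $c_g>0$ such that $S=\sum_gc_gu_gu_g^\top$ satisfies $I\preceq S\preceq9I$.

\medskip
\noindent\textbf{A.2 Zonotope sparsification \cite{RR}}

\noindent For every zonotope $\mathcal Z\subset\mathbb R^n$ centered at the origin and every $\epsilon\in(0,1/8]$, there is such a zonotope $\mathcal Z'$ with $O(n/\epsilon^2)$ generators and $(1-\epsilon)\mathcal Z\subseteq\mathcal Z'\subseteq(1+\epsilon)\mathcal Z$. The earlier result of \cite{Talagrand} has an additional factor $\ln n$. Neither is used for \textbf{Theorems \ref{thm_upper}} and \textbf{\ref{thm_lower}}.

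\medskip
\noindent\textbf{A.3 Bounded orthonormal systems \cite{RV}, \cite[Chapter 12]{FR}}

\noindent There is an absolute constant $C_1$ with the following property. Let $\psi_1,\dots,\psi_L$, $L\ge2$, be orthonormal functions on a probability space with $|\psi_j|\le1$, and let $\sigma_1,\dots,\sigma_r$ be independent samples. If $r\ge C_1s\ln^4L$, then with positive probability the matrix $X=r^{-1/2}[\psi_j(\sigma_i)]_{i,j}$ satisfies $\|X\alpha\|_2^2\le2\|\alpha\|_2^2$ for all $\alpha$ with at most $s$ nonzero entries.

\medskip
\noindent\textbf{A.4 Euclidean subspaces of $\ell_1$ \cite{FLM}}

\noindent There is an absolute integer $C_2\ge1$ such that for every $r$ some $V\in\mathbb R^{C_2r\times r}$ satisfies $\frac12\|z\|_2\le\|Vz\|_1\le\|z\|_2$ for all $z\in\mathbb R^r$.

\end{document}
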